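\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RC}{R_\text{CDF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Half-Duplex AWGN Relay Chain:\\ How Much Does Full Decoding Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one half-duplex Gaussian relay that hears the source better than the destination does, partial decoding is known to improve on complete-decode-forward (CDF) by a factor of at most $9/8$. We ask whether the loss of CDF compounds along a chain of $K$ relays. In a chain, every forward gain is the product of a transmitter term and a receiver term, and longer forward links are no stronger than the links they span. For fixed transmit/listen schedules, per-state power constraints, and independent or degraded noises, we prove that the capacity is at most $\sqrt2$ times the CDF rate plus $\frac32\log_2(K+2)$ bits. No smaller factor works for all $K$, even on physically degraded chains and with any additive term that depends only on $K$. For independent noises, the additive term must grow logarithmically in $K$.
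\end{abstract}

\section{Introduction}

In {\it complete-decode-forward (CDF)}, every participating relay decodes the whole source message before helping to send it. With full-duplex relays, CDF achieves the capacity of the physically degraded Gaussian channel, for one relay \cite{cover} and for any number of relays \cite{reznik}. With half-duplex relays it need not, because a relay may spend time listening to data that could have bypassed it. Ong, Johnson, and Kellett \cite{ojk} measured this effect for one relay on the additive white Gaussian noise (AWGN) channel. When the source-relay link is stronger than the direct link, {\it partial-decode-forward (PDF)} gains at most a factor of $9/8$. They suggested extending the comparison to several relays.

On general networks, decoding also loses for reasons unrelated to the half-duplex constraint \cite{adt}. We therefore consider relays arranged as in the degraded channel, and ask whether the loss compounds from one relay to the next. Letting odd and even relays alternate shows that the factor is at most $2$, up to an additive term. We find its exact worst-case value.

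CDF and PDF rates for several half-duplex relays were derived in \cite{omj,rost}, and optimal CDF schedules were studied in \cite{omj}. Line networks, in which a node hears only its predecessor, are well understood \cite{line}, but there no data can bypass a relay. The closest sharp results we know concern network simplification. They give the fraction of the capacity retained by the best route in a full-duplex network \cite{route}, or by the best relay in a half-duplex diamond network \cite{jain}. We know of no earlier sharp bound for CDF on chains with more than one relay and with links that skip relays.

\subsection{Main Results}

Chains are defined in Section~\ref{sec:model}. Let $C$ be the capacity, and let $\RC$ be the best CDF rate. Logarithms are to base 2.

\begin{theorem}\label{thm:main}
For every half-duplex AWGN chain with $K$ relays, under fixed schedules and per-state power constraints,
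\begin{equation}
\RC\le C\le \sqrt2\,\RC+\tfrac32\log(K+2).
\end{equation}
\end{theorem}

As the bound is on the capacity, it applies to every form of partial decoding, and also to schemes in which relays do not decode.

\begin{theorem}\label{thm:tight}
(i) For every even $K\ge2$ and every $s>0$, there is a physically degraded chain with
\begin{equation}
C\ge s-\frac{K+1}{4},\qquad \RC\le\Big(\frac1{\sqrt2}+\frac{0.6}{K}\Big)s+\log(K+2).
\end{equation}
(ii) For every $K\ge1$, there is a chain with independent noises for which $\RC\le\frac12$ and $C\ge\frac14\log(1+K/2)$.
\end{theorem}

Letting $s\to\infty$ and then $K\to\infty$ shows that $\sqrt2$ is the smallest factor valid for all $K$. Part (ii) shows that the additive term has the right order.

\section{Background}

\subsection{Channel Model}\label{sec:model}

Node $0$ is the source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination. The network is a {\it chain} if, after scaling the inputs and outputs, a listening node $j$ receives
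\begin{equation}
Y_j=\sum_{i<j}X_i+\sum_{i>j}h_{ij}X_i+Z_j,
\end{equation}
and the powers $P_i$ and the variances $N_j$ of the Gaussian noises satisfy
\begin{equation}
0<P_0\le\dots\le P_K,\qquad 0<N_1\le\dots\le N_{K+1}.
\end{equation}
The backward gains $h_{ij}$ are arbitrary. The noises are either independent, or {\it degraded}, meaning that $Z_1,Z_2-Z_1,Z_3-Z_2,\dots$ are independent.

Degraded noises and zero backward gains give the physically degraded channel of \cite{reznik} with nondecreasing powers. Identical nodes placed anywhere on a line with exponential attenuation also form a chain. So does any single-relay channel whose direct link has the lowest signal-to-noise ratio (SNR).

\subsection{Half-Duplex and Power Constraints}

A {\it state} specifies which relays transmit and which listen. A listening relay sends $0$, and a transmitting relay receives nothing. In every state, the source is a transmitter and the destination is a listener. As in \cite{ojk}, the states are fixed in advance, and power cannot be moved between them: node $i$ has power at most $P_i$ in each state. A {\it schedule} is the distribution of the state, and $\E$ denotes the average over it.

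\subsection{Achievable Rates}

For any schedule and any state-dependent input distribution, CDF achieves
\begin{equation}\label{eq:cdf}
\min_{1\le j\le K+1} I(X_0,\dots,X_{j-1};Y_j\mid X_j,\dots,X_K,\text{state});
\end{equation}
see \cite{xie} and \cite[Thm.~3]{omj}. We define $\RC$ by maximizing \eqref{eq:cdf} over schedules, inputs, subsets of participating relays, and decoding orders.

Following the signal-level viewpoint of \cite{adt}, let $a_i=\frac12\log P_i$ and $b_j=\frac12\log N_j$. In a given state, let $M_j=a_i$ for the last transmitter $i\le j$, and let $B_j=b_i$ for the first listener $i\ge j$. Define
\begin{equation}
\bar C=\max\min_{j}\E(M_{j-1}-B_j)^+,\qquad
\bar R=\max\min_{j}\E\big[1\{j\text{ listens}\}(M_{j-1}-b_j)^+\big],
\end{equation}
where the maxima are over schedules and $1\le j\le K+1$.

\begin{lemma}\label{lem:levels}
We have $C\le\bar C+\frac32\log(K+2)$ and $\RC\ge\bar R$. If the backward gains are zero, then $\RC\le\bar R+\log(K+2)$.
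\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:levels}]
Apply the cut-set bound \cite[Thm.~1]{omj} to the cut $\{0,\dots,j-1\}$. Given $X_j,\dots,X_K$, every listener beyond the cut sees a noisy copy of $\sum_{i<j}X_i$, whose power is at most $j^2 4^{M_{j-1}}$. There are at most $K+1$ copies, each with noise variance at least $4^{B_j}$. So a state contributes at most $\frac12\log(1+(K+1)^3 4^{M_{j-1}-B_j})$, which gives the first claim. Independent Gaussian inputs in \eqref{eq:cdf} give the second.

Without backward links, a listener $j$ receives at most $(M_{j-1}-b_j)^++\log(K+2)$ bits, whatever the decoding order. Let unused relays always listen. The term of such a relay in $\bar R$ is at least that of the next participating node. This gives the third claim.
\end{IEEEproof}

\section{CDF vs.\ Capacity}

By Lemma~\ref{lem:levels}, it suffices to prove $\bar C\le\sqrt2\,\bar R$. Both sides are homogeneous in the levels, so we assume $\bar C=1$. Fix a schedule attaining $\bar C$. Under it, node $j$ transmits with probability $t_j$ and listens with probability $\ell_j=1-t_j$. For every $j$ and every real $c$,
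\begin{equation}\label{eq:cut}
\E(M_{j-1}-c)^++\E(c-B_j)^+\ge1.
\end{equation}
Let $\delta_j=b_{j+1}-b_j$, with $\delta_{K+1}=0$. We use the constants
\[
R=1/\sqrt2,\qquad \rho=1-R,\qquad \theta=R-\tfrac12=0.20710\ldots,\qquad \kappa=\theta^2=\tfrac34-R=0.04289\ldots
\]

\subsection{A Greedy Schedule}

We let each node listen just long enough to collect $R$, at the times when its signal is strongest. Set $x_0=1$. Given $x_0,\dots,x_j$, define
\[
\chi_j(w)=\min\Big\{1,\sum_{i\le j:\,a_i>w}x_i\Big\},\qquad
G_j(\alpha,c)=\int_c^\infty\min\{\alpha,\chi_j(w)\}\,dw.
\]
Note that $G_j$ is concave in $\alpha$. Let $\alpha_{j+1}$ be the least $\alpha$ with $G_j(\alpha,b_{j+1})=R$, and let $x_{j+1}=1-\alpha_{j+1}$.

View time as a circle of length one, on which the relays transmit during consecutive arcs of lengths $x_1,x_2,\dots$. Relay $j$ listens during the arc of length $\alpha_j$ that ends where its own transmission starts. Within that arc, $M_{j-1}>w$ for a time $\min\{\alpha_j,\chi_{j-1}(w)\}$, so the relay collects $G_{j-1}(\alpha_j,b_j)=R$. Hence $\bar R\ge R$, provided that $\alpha_1,\dots,\alpha_{K+1}$ exist.

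We will show that they exist and are at most $\frac34$, that is, $y_j\triangleq x_j-\frac14\ge0$. Call node $j$ {\it behind} if $x_j<\frac34t_j$, and {\it far behind} if $x_j<\frac12t_j$. Let $f_j=1$ if node $j$ is far behind and $f_j=0$ otherwise, and let $\sigma_{j+1}=t_{j+1}/2-\kappa f_j$. We prove by induction on $j=0,\dots,K$ that, for all $c=b_{j+1}+\Delta$ with $0\le\Delta\le\delta_{j+1}$,
\begin{align}
G_j(\tfrac34,c)+(\tfrac34-\sigma_{j+1})\Delta&\ge R+0.01f_j,\label{eq:I1}\\
G_j(\tfrac12,c)+(\tfrac12-\sigma_{j+1})\Delta&\ge \tfrac12-0.0035f_j.\label{eq:I2}
\end{align}
For $j=0$ these hold because $G_0(\alpha,c)=\alpha(a_0-c)^+\ge\alpha(1-\ell_1\Delta)$ by \eqref{eq:cut}. The next lemma states what they give.

\begin{lemma}\label{lem:delta}
Suppose that \eqref{eq:I1} and \eqref{eq:I2} hold for $j-1$. Then $\alpha_j$ exists and $y_j\ge0$. If $y_j<t_j/2-\kappa$, then $\alpha_j\delta_j\le R$. If node $j$ is behind and $x_j\le\frac12$, then
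\begin{equation}\label{eq:delta}
\sigma_j\delta_j\le\begin{cases}4\theta y_j,&f_{j-1}=0,\\ 0.8825y_j-0.01,&f_{j-1}=1.\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:delta}]
The first claim follows from \eqref{eq:I1} with $\Delta=0$. Now suppose $y_j<t_j/2-\kappa$. This holds whenever $y_j<(3t_j-1)/4$ and $y_j\le\frac14$, so it covers the last claim too.

Let $c=\sup\{w:\chi_{j-1}(w)\ge\alpha_j\}$. The minimality of $\alpha_j$ gives $c>b_j$. If $c<b_{j+1}$, then \eqref{eq:I1} gives the contradiction
$R=\alpha_j\Delta+G_{j-1}(\frac34,c)\ge R+(\sigma_j-y_j)\Delta>R$.
So $R=\alpha_j\delta_j+G_{j-1}(\alpha_j,b_{j+1})$, which proves the second claim. If $y_j\le\frac14$, combine \eqref{eq:I1} and \eqref{eq:I2} with weights $1-4y_j$ and $4y_j$. By concavity,
$R\ge\sigma_j\delta_j+R-4\theta y_j+f_{j-1}(0.01-0.054y_j)$, which gives \eqref{eq:delta}.
\end{IEEEproof}

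Both cases of \eqref{eq:delta} imply
\begin{equation}\label{eq:beta}
(t_j/2-\kappa)\delta_j\le\beta(y_j),\qquad
\beta(y)\triangleq\begin{cases}4\theta y,&y\le0.18,\\0.8425y,&0.18<y\le\frac14.\end{cases}
\end{equation}
Let $p(y)=\min\{y,\,y/2+0.018\}$. Then $\beta(y)\le4p(y)(\theta+y)$; for $y\le0.18$ this follows from $\theta y/(\theta+y)\le y/2+\theta\rho^2$. So a node that is behind, with $x_j\le\frac12$, satisfies
\begin{equation}\label{eq:p}
\delta_j\le4y_j\ \text{ if }t_j\ge\tfrac12,\qquad \delta_j\le4p(y_j)\ \text{ if it is far behind.}
\end{equation}

\subsection{The Induction Step}

Fix $j\ge1$ and $c$, and assume \eqref{eq:I1} and \eqref{eq:I2} for all smaller indices. {\it For the rest of this section, we write $0,1,2,3$ for the indices $j-2,j-1,j,j+1$.} Abbreviate
\[
t=t_1,\quad \ell=\ell_1,\quad y=y_1,\quad \tau=t_2,\quad x=x_2,\quad u=(\ell-\tau)^+,\quad m=(\tau-\ell)^+,\quad D=\ell\delta_1,
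\]
and, where defined, $v=\ell/t$ and $k=1/\tau$. Let
\[
n_i=(a_i-c)^+,\qquad h=n_1-n_0,\qquad d=1-n_1-\Delta.
\]
If node 1 is the source, set $n_0=n_1$. Let $\zeta=(\frac34-x_1-x_2)^+$ if $h>0$, and $\zeta=0$ otherwise. Thus $\zeta\le\frac14$.

Under the fixed schedule, nodes 1 and 2 both listen with probability at least $u$, and both transmit with probability at least $m$. Writing the expectations in \eqref{eq:cut} as integrals over levels, the cuts just before nodes 3, 2, and 1 give
\begin{align}
d+uh+t_3\Delta&\le\tau(n_2-n_1),\label{eq:C3}\\
d+\ell h+(t_3-\ell_2)^+\Delta&\le\ell_2\delta_2,\label{eq:C2}\\
d+h&\le(1-m)\delta_2+D.\label{eq:C1}
\end{align}
We use \eqref{eq:C1} only when $\zeta>0$, in which case node 1 is a relay.

Let $r_0=\min\{\frac34,x/\tau\}$ (with $r_0=\frac34$ if $\tau=0$), $e=\frac34-r_0$, and $\cE=e\ell_2\delta_2$. Since every $x_i$ so far is at least $\frac14$, we have
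$G_2(\frac34,c)\ge\frac34n_1-\zeta h+r\tau(n_2-n_1)$ for $0\le r\le r_0$. By \eqref{eq:C3},
\begin{equation}\label{eq:loss}
G_2(\tfrac34,c)+(\tfrac34-rt_3)\Delta\ge\tfrac34-\Lambda(r),\qquad
\Lambda(r)\triangleq(\zeta-ru)h+(\tfrac34-r)d.
\end{equation}
Similarly, $G_2(\frac12,c)\ge\frac12n_1+\min\{\frac12,r_0\}\tau(n_2-n_1)$. So \eqref{eq:C3} and \eqref{eq:C2} give
\begin{equation}\label{eq:half}
G_2(\tfrac12,c)+\tfrac12(1-t_3)\Delta\ge\tfrac12-(\tfrac12-r_0)^+\ell_2(\delta_2+\Delta).
\end{equation}

\begin{lemma}\label{lem:E}
If node 2 is behind and $x\le\frac12$, then $\cE\le0.024$ and $k\cE\le0.038$. If it is far behind, then also
\[
(\tfrac12-r_0)\ell_2\le\kappa,\qquad (\tfrac12-r_0)\ell_2\delta_2\le0.0035,\qquad \cE\le(\tfrac12-2y_2)p(y_2).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:E}]
Here $1\le k<3$ and $r_0=(\frac14+y_2)k$. By \eqref{eq:beta} and by maximizing over $y_2$,
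\[
\ell_2\delta_2\le\frac{0.8425(k-1)y_2}{\frac12-\kappa k},\qquad ey_2\le\frac{(3-k)^2}{64k},\qquad(\tfrac12-r_0)y_2\le\frac{(2-k)^2}{64k}.
\]
On $[1,2]$ we have $(k-1)(3-k)^2\le\min\{\frac34k,\frac{32}{27}\}$ and $\frac12-\kappa k\ge0.414$. On $[2,3]$ we have $(k-1)(3-k)^2\le1$ and $\frac12-\kappa k\ge0.371$. The first two bounds follow.

If node 2 is far behind, then $k<1/(2x)\le2$, and $(\frac12-r_0)\ell_2\le(\frac12-\frac1{4\tau})(1-\tau)\le\kappa$. The bound $0.0035$ follows from
\[
0.26k(\tfrac12-\kappa k)-(k-1)(2-k)^2\ge(k-1.288)^2(2.4128-k)\ge0\quad\text{on }[1,2].
\]
Finally, $\cE\le\beta(y_2)(\frac34-xk)(k-1)/(\frac12-\kappa k)$. This increases with $k$ up to $k=1/(2x)$, where it equals $(\frac12-2y_2)\beta(y_2)/(4\theta+4y_2)$.
\end{IEEEproof}

Lemma~\ref{lem:E} and \eqref{eq:half} prove \eqref{eq:I2}. It remains to prove \eqref{eq:I1}. Define $\pi=\zeta-r_0u-e\ell$. If $\pi>0$, then $\zeta>0$ and
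\begin{equation}\label{eq:pi}
\pi=\tfrac34t-x_1-x+r_0\min\{\ell,\tau\}\le\tfrac34t-x_1.
\end{equation}
In that case node 1 is behind and $x_1<\frac12$, so \eqref{eq:delta}--\eqref{eq:p} apply to it.

\subsection{The Case Where Node 2 Is Far Behind}

Here $e>\frac14\ge\zeta$. Let $\nu=\pi/t$ if $\pi>0$ and $\nu=0$ otherwise. Then $\nu\le\zeta$, so $e-\nu\ge\frac12-r_0$. Adding \eqref{eq:C2} and \eqref{eq:C1} with weights $e-\nu$ and $\nu$, and using $1-m\le\ell+\ell_2$, we get
\[
\Lambda(r_0)\le\cE+\nu\ell(\delta_1+\delta_2)-(\tfrac12-r_0)(t_3-\ell_2)\Delta.
\]
By Lemma~\ref{lem:E}, $r_0t_3+(\frac12-r_0)(t_3-\ell_2)\ge t_3/2-\kappa$. So \eqref{eq:I1} follows from \eqref{eq:loss} once we show
\begin{equation}\label{eq:reserve}
\cE+\nu\ell(\delta_1+\delta_2)\le\kappa-0.01=0.03289\ldots
\end{equation}
This is clear if $\nu=0$. Let $\pi>0$, so that $\nu\ell=v\pi$ and $t>\frac13$. Put $p=p(y_2)$ and $q=y_2-p\in[0,\frac18]$. As $\delta_2\le4p$, the left side of \eqref{eq:reserve} is at most the sum of the following three terms.

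First, either $q=0$ and $y_2\le0.036$, or $y_2=2q+0.036$. So Lemma~\ref{lem:E} gives
\[
\cE\le0.015408+0.284q-4q^2.
\]
Second, \eqref{eq:pi} with $r_0<\frac12$ gives $\pi\le t/4-y-y_2$. Hence
\[
4v\pi(y+p)\le v(t/4-q)^2=\frac{\ell t}{16}-\frac{\ell q}2+vq^2\le\frac1{64}-\frac q4+2q^2.
\]
For the last step, use $v\le1$ and $\ell(t-8q)\le(1-8q)^2/4$ if $t\ge\frac12$, and use $\ell\ge\frac12$ and $v\le2$ otherwise.

Third, $v\pi(\delta_1-4y)^+$ vanishes unless $t=\frac12-w$ with $0<w<\frac16$. In that case $\pi+y\le(1-6w)/8$ by \eqref{eq:pi}, and $\delta_1-4y\le2wy/(\theta-w/2)$ by \eqref{eq:beta}. So
\[
v\pi(\delta_1-4y)^+\le\frac{w(1-6w)}{128}\cdot\frac{(1+2w)(1-6w)}{(1-2w)(\theta-w/2)}\le\frac{1}{24\cdot128}\cdot4.85<0.00158.
\]
The bound $4.85$ holds because $16.85w^2-0.434w+0.0044>0$.

The three terms sum to at most $0.03262+0.034q-2q^2<0.0328$. This proves \eqref{eq:reserve}.

\subsection{The Case Where Node 2 Is Not Far Behind}

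Now $r_0\ge\frac12$. By \eqref{eq:loss}, it suffices to find $r\in[\frac12,r_0]$ with $\Lambda(r)\le\kappa$. Three situations are immediate.
\begin{itemize}
\item Suppose $x>\frac12$. Then $\zeta=0$ and $\Lambda(r_0)\le ed$. As $d\le1$, we may assume $e>\kappa$. Then $x<R\tau$, so $y_2<\tau/2-\kappa$. Lemma~\ref{lem:delta} gives
$ed\le\cE\le(\sqrt{3/4}-\sqrt x)^2R/(1-x)<0.036$, where the maximum over $[\frac12,\frac34]$ is at $x=\frac12$.
\item Suppose $x\le\frac12$ and $\pi\le0$. Then \eqref{eq:C2} gives $\Lambda(r_0)\le\pi h+\cE\le0.024$.
\item Suppose $x\le\frac12$, $e>0$, $d\ge0$, and $(\zeta-r_0u)\tau\le e\ell$. Then $\Lambda(r_0)\le ek(\ell h+d)\le k\cE\le0.038$.
\end{itemize}
We may therefore assume that $x\le\frac12$, that $\pi>0$, and that
\begin{equation}\label{eq:star}
e\ell\le(\zeta-r_0u)\tau\quad\text{if }d\ge0.
\end{equation}
Since $h>0$, we have $A\triangleq\delta_2-d=a_1-b_2-1$. From \eqref{eq:C2}, $\ell h+\tau\delta_2\le A$. Together with \eqref{eq:C1}, this gives
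\begin{equation}\label{eq:A}
A\ge0,\qquad h\le A+D,\qquad \ell h+\tau'd\le(1-\tau')A\quad(0\le\tau'\le\tau).
\end{equation}
Because node 2 listens no longer than it must, $A$ cannot be large.

\begin{lemma}\label{lem:A}
Let $\xi=x-\rho=\theta-y-\zeta$, $z=\frac14+\zeta$, and $\Omega=f_0(4\kappa\delta_1+0.014)$. Then $\Omega\le1.25y$ and
\begin{equation}\label{eq:greedy}
x_1A\le\xi+zD+\zeta\Omega.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:A}]
As $\alpha_2=x_1+z$, we have $R=G_1(\alpha_2,b_2)=x_1(1+A)+G_0(z,b_2)$. By \eqref{eq:cut}, $G_0(\frac14,b_2)=\frac14(a_0-b_2)^+\ge\frac14(1-D)$. By \eqref{eq:I2}, $G_0(\frac12,b_2)\ge\frac12(1-D)-\Omega/4$. Concavity gives $G_0(z,b_2)\ge z(1-D)-\zeta\Omega$, and \eqref{eq:greedy} follows.

If $f_0=1$, then \eqref{eq:delta} and $t>\frac13$ give $y\ge0.0113$ and $\Omega\le1.224y+0.0002\le1.25y$.
\end{IEEEproof}

\subsubsection{Node 1 Is Not Far Behind}

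Here $t\le\frac12+2y<1$. Let $\zeta'=\zeta-u/2>0$, $\tau'=\min\{\tau,\ell\}$, and $e'=\zeta'\tau'/\ell\le\frac14$. If $d<0$, choose $r=\frac34-\max\{e,e'\}$, so that $\Lambda(r)\le\zeta'(h+\tau'd/\ell)$. If $d\ge0$, choose $r=r_0$, so that $\Lambda(r)\le\zeta'(h+\tau d/\ell)$ by \eqref{eq:star}. In both cases, \eqref{eq:A} and $\zeta\le\frac14$ give
\[
\Lambda(r)\le(\zeta-u/2)(t+u)A/\ell\le\zeta\tilde tA/\ell,\qquad\tilde t\triangleq\max\{t,\tfrac12\}.
\]
With $\psi=\tilde t\delta_1$, Lemma~\ref{lem:A} yields
\begin{equation}\label{eq:light}
x_1\Lambda(r)\le\zeta\big[(\tilde t/\ell)(\xi+\zeta\Omega)+z\psi\big].
\end{equation}
If $t\ge\frac12$, then $\tilde t/\ell\le T\triangleq\frac{1+4y}{1-4y}$ and $\psi\le\beta(y)/(2\theta)$. If $t<\frac12$, then $\tilde t/\ell\le T\triangleq1$. In the latter case $t>(1+4y)/3$, so $y<\frac18$ and
\[
\psi\le\frac{3.35y}{1+5.38y}\le3.35y-10y^2.
\]

Suppose first that $\xi+\zeta\Omega\le0$. As $\zeta\le\frac14-y$, we get $\Lambda(r)\le(\frac14-y)(\frac12-y)\psi/(\frac14+y)$. Now $\kappa(\frac14+y)-y(\frac14-y)=(y-\theta/2)^2$, so we are done if $(\frac12-y)\psi\le y$. This holds when $t\ge\frac12$ or $y\ge0.1$. In the remaining case,
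\[
\kappa(\tfrac14+y)(1+5.38y)-3.35y(\tfrac14-y)(\tfrac12-y)\ge0.01072-0.3182y+2.408y^2>0.
\]

Suppose next that $\xi+\zeta\Omega>0$, which forces $y<\theta$. Put $\psi_0=\psi/T$. The right side of \eqref{eq:light} is at most $T\zeta[\theta-y+\psi_0/4-\zeta(1-\Omega-\psi_0)]$. Maximizing over $\zeta$, we see that it suffices to prove
\begin{equation}\label{eq:light2}
\Big(1-\frac{y-\psi_0/4}{\theta}\Big)^2\le\frac{1+4y}{T}(1-\Omega-\psi_0).
\end{equation}
\begin{itemize}
\item If $t\ge\frac12$ and $f_0=0$, then $\Omega=0$ and $\psi_0\le8\theta y(1-4y)$. For $y<\theta$,
\[
(1-2\sqrt2y-8y^2)^2\le1-4\sqrt2y+6y^2\le(1-4y)(1-8\theta y).
\]
\item If $t\ge\frac12$ and $f_0=1$, then $\psi\le2.131y-0.0241$. So $\psi_0\le1.12y$, because $13y^2-1.108y+0.0241>0$. For $y<\theta$, we have $(1-3.476y)^2\le(1-4y)(1-2.37y)$.
\item If $t<\frac12$, let $w=(0.1625y+2.5y^2)/\theta\le0.29$. The left side of \eqref{eq:light2} is at most $(1-w)^2\le1-1.7w\le1-1.3y-20y^2$. The right side is at least $(1+4y)(1-4.6y+10y^2)\ge1-0.6y-8.4y^2$.
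\end{itemize}
So \eqref{eq:light2} holds in each case.

\subsubsection{Node 1 Is Far Behind}

Here $t>\frac12+2y$, that is,
\begin{equation}\label{eq:range}
y<\frac{1-v}{4(1+v)}.
\end{equation}
We take $r=r_0$. As $x_1+z=\frac12+y+\zeta=R-\xi$, Lemma~\ref{lem:A} gives
\begin{equation}\label{eq:AD}
x_1(A+D)\le\xi+(R-\xi)D+\zeta\Omega.
\end{equation}

If $y\ge\frac19$, then \eqref{eq:p} gives $D\le(\frac12-2y)(2y+0.072)\le0.082$ and $\Omega\le0.113$. Maximizing over $\zeta$, we obtain
\[
\Lambda(r_0)\le\zeta(A+D)+\cE\le\frac{[\theta-y+(\frac12+y)D]^2}{(1+4y)(1-D-\Omega)}+0.024\le0.0184+0.024<\kappa.
\]
So let $y\le\frac19$. We need two more lemmas.

\begin{lemma}\label{lem:Phi}
Let $\tau_*=\max\{\tau,\ell\}$ and $\omega=1-\tau_*-\ell v$. Then either $\Lambda(r_0)\le\zeta(A+D)$, or $\tau_*>0$, $\omega>0$, and
\[
\Lambda(r_0)\le\Phi(A+D),\qquad\Phi\triangleq\frac{v\zeta+\omega(\frac34-x/\tau_*)}{1-\omega}.
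\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:Phi}]
If $ed\le0$, the first bound follows from $h\le A+D$. Let $e,d>0$. If $\ell_2\le\ell$, then \eqref{eq:star} and \eqref{eq:A} give $\Lambda(r_0)\le\zeta\ell_2A/\ell\le\zeta A$. So let $\tau<t$, which implies $\omega>0$.

If $\tau<\ell$, then \eqref{eq:star} and \eqref{eq:A} give
\[
\Lambda(r_0)\le(\zeta-r_0u-e\ell k)h+e\ell_2kA\le\big[\zeta-x(\ell k-1)+(\tfrac34-xk)(tk-1)\big](A+D).
\]
The derivative of the bracket in $k$ is $t(\frac34+x-2xk)$, which is nonpositive for $k\ge2$. As $k>1/\ell>2$, the bracket is at most its value at $k=1/\ell$, which is $\Phi$.

If $\tau\ge\ell$, then $u=0$ and $1-m=v+\omega$. Let $\Phi'=\max\{\zeta,\Phi\}$, $\nu_2=(e+\Phi'-\zeta)/t$, and $\nu_1=\zeta-\nu_2\ell$. The condition $\nu_1\ge0$ reads $e\ell\le\zeta t$ if $\Phi'=\zeta$, and $e\ell\le\zeta\tau$ otherwise. So it holds by \eqref{eq:star}. Adding \eqref{eq:C1} and \eqref{eq:C2} with weights $\nu_1$ and $\nu_2$ gives
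\[
\zeta h+(e+\Phi')d\le[v\zeta+\omega(e+\Phi')]\delta_2+\nu_1D\le\Phi'(A+d)+\Phi'D.
\]
Hence $\Lambda(r_0)\le\Phi'(A+D)$.
\end{IEEEproof}

From now on, write $\tau$ for $\tau_*$, with $k=1/\tau$ and $m=\tau-\ell$. Let $k_0=(\frac34-\theta)/\rho=1.8535\ldots$

\begin{lemma}\label{lem:alg}
If $\tau>0$, $\omega>0$, and $\gamma=\max\{1,(\frac34-\rho k)/\theta\}$, then $(1-\omega)(v+k\omega)\ge(v+\gamma\omega)^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:alg}]
We have $1-\omega=v+m$ and $kv\le1+v$. Expanding gives
\[
(v+m)(v+k\omega)-(v+\omega)^2=m(v+\omega-kv\omega)\ge0,
\]
which settles the case $\gamma=1$.

Otherwise $\tau>1/k_0$, and by the Cauchy--Schwarz inequality it suffices to show $m\ge\tau\gamma^2\omega$. The function $\tau\gamma^2=(\frac34\tau-\rho)^2/(\kappa\tau)$ is convex. Checking endpoints shows that it is at most $\eta$, where $\eta=8\tau-3.75$ on $[1/k_0,0.74]$ and $\eta=10.5\tau-5.6$ on $[0.74,1]$. Minimizing over $\ell$ and using $\eta\ge\frac12$,
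\[
m-\eta\omega\ge\tau-\eta(1-\tau)-(\sqrt{1+\eta}-\sqrt\eta)^2\ge\tau-\eta(1-\tau)-\frac1{4\eta+1.7}.
\]
On the first interval, $\tau-\eta(1-\tau)=(\eta^2-3.25\eta+3.75)/8$, and
\[
(\eta^2-3.25\eta+3.75)(4\eta+1.7)-8=(\eta-1.25)^2(4\eta-1.3)+0.40625-0.025\eta>0.
\]
On the second, $\tau-\eta(1-\tau)=10.5\tau^2-15.1\tau+5.6\ge0.17$ and $\eta\ge2.17$. So $m\ge\eta\omega$ on both.
\end{IEEEproof}

Next, we have $D\le1.8vy$. This is immediate from \eqref{eq:delta} if $f_0=0$. If $f_0=1$, it follows from \eqref{eq:delta} and $t>\frac12+2y$, because $0.005-0.0485y+0.035y^2>0$ on $[0,\frac19]$. Define
\[
\Gamma=1.8v+1.25,\quad Q=1-\Gamma y,\quad U=\frac{1.8Rv+1.25(\theta-y)}{Q}\,y,\quad J=\sqrt{\frac{1+4y}{Q}}-1,\quad H=k_0U-\theta J.
\]
Then \eqref{eq:AD} gives $x_1(A+D)\le Q(\xi+U)$.

\begin{lemma}\label{lem:poly}
Let $\bar\omega=0.6(1-v)$. Then $v(U-y-\theta J)+\bar\omega H\le0$, $\;U\le y+\theta J$, and $U\le(1.66v+0.34)y\le0.12$.
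\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poly}]
Write $(1+4y)Q=1+w$, where $w=y(4-\Gamma-4\Gamma y)$. By \eqref{eq:range} and $y\le\frac19$, we have $0\le w\le\frac14$. So $\sqrt{1+w}\ge1+0.472w$, and
\[
\theta QJ\ge y(0.5276+0.1967v-0.3911\Gamma y).
\]
The first claim therefore follows if
\[
v(1-\Gamma y)+(0.6+0.4v)(0.5276+0.1967v-0.3911\Gamma y)-(1.113-0.113v)(1.2728v+0.2589-1.25y)
\]
is nonnegative. This expression is at least $\Pi_0+y\Pi_1$, where
\[
\Pi_0=0.028-0.059v+0.222v^2,\qquad\Pi_1=1.09-2.01v-2.09v^2.
\]
It suffices to check the two ends of the range \eqref{eq:range}. We have $\Pi_0>0$. Using $v^3\ge\frac34v-\frac14$,
\[
4(1+v)\Pi_0+(1-v)\Pi_1=1.202-3.224v+0.572v^2+2.978v^3\ge0.4575-0.9905v+0.572v^2>0.
\]

The second claim is clear if $H\le0$, and follows from the first if $H>0$. For the third, $Q\ge0.77$: use $y\le\frac19$ when $v\le0.4$, and \eqref{eq:range} otherwise. The bound $0.12$ follows from \eqref{eq:range} and $1.66v^2-0.84v+0.14>0$.
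\end{IEEEproof}

In the first alternative of Lemma~\ref{lem:Phi}, maximizing over $\xi$ gives
\[
\Lambda(r_0)\le\frac{Q(\theta-y-\xi)(\xi+U)}{x_1}\le\Big(\frac{\theta-y+U}{1+J}\Big)^2\le\theta^2=\kappa.
\]
In the second, $(1-\omega)\Phi=\Sigma-(v+k\omega)(\xi+U)$, where $\Sigma=v(\theta-y+U)+\omega[\frac34-k(\rho-U)]$. If $\Phi\le0$ we are done. Otherwise $\Sigma\ge0$, and the same maximization together with Lemma~\ref{lem:alg} gives
\[
\Lambda(r_0)\le\Big(\frac{\Sigma}{(1+J)(v+\gamma\omega)}\Big)^2.
\]
It remains to show that the ratio is at most $\theta$. Put $w=(1/k_0-\tau)^+$. Since $(k-k_0)^+\ge k_0^2w$ and $(\rho-U)k_0^2\ge0.593$,
\begin{equation}\label{eq:last}
\Sigma-\theta(1+J)(v+\gamma\omega)\le v(U-y-\theta J)+\omega(H-0.593w).
\end{equation}
If $H\le0.593w$, this is nonpositive by Lemma~\ref{lem:poly}. Otherwise, note that
\[
\omega\le0.4605-\frac{v^2}{1+v}+w\le\bar\omega+w,
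\]
because $0.4v^2-0.4605v+0.1395>0$. Also, by Lemma~\ref{lem:poly} and \eqref{eq:range},
\[
H\le y+0.854U\le1.42(1+v)y\le0.593\,\bar\omega.
\]
So $\omega(H-0.593w)\le(\bar\omega+w)(H-0.593w)\le\bar\omega H$, and \eqref{eq:last} is again nonpositive by Lemma~\ref{lem:poly}.

This completes the induction. By Lemma~\ref{lem:delta}, $\alpha_1,\dots,\alpha_{K+1}$ exist, so $\bar R\ge1/\sqrt2$. With Lemma~\ref{lem:levels}, Theorem~\ref{thm:main} follows. $\hfill\blacksquare$

\section{Case Study: A Chain of Relay Pairs}

We now prove Theorem~\ref{thm:tight}. Let $K=2n$ and $g=\sqrt2-1$. Pair $i$ consists of a first relay $F_i=2i-1$ and a second relay $S_i=2i$. Both have the levels
\[
a=s(1+ig),\qquad b=s(i-1)g.
\]
The source has the level $a$ of pair $0$, and the destination has the level $b$ of pair $n+1$. The noises are degraded and the backward gains are zero. In units of $s$, the strength $a-b$ of a forward link is $1+g$ within a pair, $1$ to the next pair, $1-g$ to the pair after that, and so on.

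\subsection{An Upper Bound on the CDF Rate}

Take $s=1$ and fix a state. Let $r_j=1\{j\text{ listens}\}(M_{j-1}-b_j)^+$. Give first relays the weight $\mu_j=R$ and second relays the weight $\mu_j=\rho$. Split the nodes $0,\dots,K$ into runs, each consisting of a transmitter and the listeners that follow it. The sum of $\mu_j(r_j-R)$ over a run is as follows.
\begin{center}
\begin{tabular}{l|cccccc}
Length of the run&1&2&3&4&5&$\ge6$\\\hline
Starts at a first relay&$-\frac12$&$-\rho$&$-\rho^2$&$0$&$-\rho^2$&$<-\rho^2$\\
Starts at a second relay&$-\rho R$&$0$&$\rho^2$&$0$&$<0$&$<0$
\end{tabular}
\end{center}
The source's run behaves like that of a second relay, with $\rho R$ added. Regard the destination as a first relay.

The only positive entry, $\rho^2$, belongs to a run that starts at a second relay and is followed by a first relay. Between any two such runs, some run starts at a first relay and is followed by a second relay. That run has odd length, so it contributes at most $-\rho^2$. Hence
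\[
\sum_{j=1}^K\mu_j(r_j-R)\le\rho^2+\rho R=\rho.
\]
The weights sum to $n$, so averaging over any schedule gives $\bar R\le R+\rho/n$. Scaling by $s$ and applying Lemma~\ref{lem:levels} gives the bound on $\RC$ in Theorem~\ref{thm:tight}(i).

\subsection{A Lower Bound on the Capacity}

We let the relays of each pair take turns, as in successive relaying \cite{rezaei} and virtual full-duplex relaying \cite{hong}. The first relays transmit in slot 1 and the second relays in slot 2. Treat the two slots as one channel use. With independent inputs and quantized outputs $\hat Y_j$, noisy network coding \cite[Thm.~1]{nnc} achieves every rate below
\begin{equation}\label{eq:nnc}
\min_{\cS}\ I(X_{\cS};\hat Y_{\cS^c},Y_{K+1}\mid X_{\cS^c})-I(Y_{\cS};\hat Y_{\cS}\mid X_0,\dots,X_K,\hat Y_{\cS^c},Y_{K+1}),
\end{equation}
where $\cS$ contains the source and not the destination.

Use Gaussian inputs, and obtain $\hat Y_j$ by adding independent Gaussian noise of variance $N_j$. The second term of \eqref{eq:nnc} is then at most $K/2$. For the first term, select two scalar inputs in $\cS$ and two scalar outputs outside $\cS$, and condition on all other inputs. This gives the lower bound $\log|\det\mathbf H|-1$, where $\mathbf H$ is their gain matrix normalized by the powers and the variances $N_j$. We show that $\mathbf H$ can be chosen triangular with determinant $2^{2s}$.

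Let $F_0,S_0$ denote the source, and let $F_{n+1},S_{n+1}$ denote the destination. The links $F_i\to S_{i+1}$ in slot 1 and $S_i\to F_{i+1}$ in slot 2, for $0\le i\le n$, form two disjoint paths. So at least two of them leave $\cS$. Each has gain $2^s$. As there are no backward links, any two of them give a triangular matrix, except for the two links $F_i\to S_{i+1}$ and $F_{i+1}\to S_{i+2}$.

If these two are the only path links that leave $\cS$, then $S_i\in\cS$ and $F_{i+2}\notin\cS$. We then select $F_{i+1}\to S_{i+1}$ in slot 1 and $S_i\to F_{i+2}$ in slot 2. Their gains are $2^{s(1+g)}$ and $2^{s(1-g)}$.

Thus $2C\ge2s-1-K/2$, which completes the proof of Theorem~\ref{thm:tight}(i).

\begin{remark}
Two relays already give a factor above $9/8$. Take $n=1$ and $g=1$. The bound on $C$ is unchanged. For $s=1$, the four states give $(r_1,r_2,r_3)=(1,1,0)$, $(1,0,1)$, $(0,2,1)$, and $(0,0,1)$. The weights $(\frac12,\frac14,\frac14)$ show that $\bar R\le\frac34$. So $C/\RC$ is asymptotically at least $4/3$ as $s\to\infty$.
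\end{remark}

\subsection{A Note on the Additive Term}

For Theorem~\ref{thm:tight}(ii), take $P_0=1$, $P_1=\dots=P_K=2$, independent unit noises, and no backward links. The first node in any decoding order limits $\RC$ to $\frac12$. Now let all relays listen in one slot and retransmit their observations in the next, while the source is silent. The destination sees an SNR of $K^2/(K+1)\ge K/2$ once every two slots. So $C\ge\frac14\log(1+K/2)$. $\hfill\blacksquare$

\section{Remarks}

The cost of full decoding does grow beyond its single-relay value, but on chains it stops at $\sqrt2$. Up to a term logarithmic in the number of relays, CDF retains $70.7\%$ of the capacity. A schedule that does so is found in one pass along the chain, and every relay in it transmits for at least a quarter of the time.

The pair chain shows where the constant comes from. Take $s=1$ and a target rate $R$. If the first relay of a pair transmits for a time $\frac14$, the second can transmit for a time $1-R+g/4$. A node of the next pair that listens for a time $\frac34$ then collects $\frac34-g(R-\frac12-g/4)$. The minimum over $g$ is $\frac34-(R-\frac12)^2$, which is at least $R$ exactly when $R^2\le\frac12$.

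We have not determined the best factor for each fixed $K\ge2$. Our proof also uses the ordering $P_0\le\dots\le P_K$, and the best factor for degraded channels with arbitrary powers remains open.

\end{document}
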